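# Necessary and Sufficient Conditions for a Unique Limit Point in Stochastic Approximation With a Convergent Noise Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic approximation (SA) is studied pathwise for a locally bounded regression function whose roots need not be isolated. The only assumption on the noise is that its weighted series converges. It is proved that a root is the limit of every bounded trajectory accumulating at it if and only if certain Lyapunov functions, called dominant, separate it from the other points of each compact set containing it. Dominant stability, the sufficient condition of Fang and Chen, corresponds to one particular function, the squared distance. In dimension at least two, the weakest local condition is also determined. For semialgebraic or analytic regression functions, a finite first-order test is necessary and sufficient for a Hölder bound on the oscillation of the iterates near a compact subanalytic set of roots. For such functions in the plane, under the usual Lyapunov condition, convergence of all bounded trajectories is equivalent to the absence of certain closed paths.**

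***Index Terms*—Dominant stability, limit set, nonisolated roots, pathwise convergence, stochastic approximation.**

## I. Introduction

LET $f:\mathbb R^d\to\mathbb R^d$ be observed with noise $\{\epsilon_n\}$. The Robbins–Monro algorithm [1]

$$x_{n+1}=x_n+a_n\big(f(x_n)+\epsilon_{n+1}\big) \tag{1}$$

estimates a point of $J\triangleq\{x:f(x)=0\}$. When $J$ contains a continuum, the iterates may approach $J$ without converging. The main convergence theorem of Fang and Chen [2, Theorem 1] excludes this under the assumption

$$\sum_n a_n\epsilon_{n+1}\ \text{ converges}. \tag{2}$$

It states that, given a Lyapunov function for $J$, a limit point $\bar x\in J$ is the limit of the whole sequence if it is *dominantly stable*. This means that

$$f^\tau(x)(x-\bar x)\le -c(\|x-\bar x\|)\,\|f(x)\|,\qquad 0<\|x-\bar x\|<\delta_0, \tag{3}$$

where $c(\cdot)$ is bounded away from zero on each interval $[\delta,\delta_0]$, $\delta>0$. Condition (2) is necessary for convergence to an interior point of $J$. Condition (3), in contrast, is restrictive. For the quadratic penalty function of a square, it fails at every boundary point.

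Other results on convergence to a single point ask more of the noise. Delyon [6] assumes a weighted summability of the tails of (2). For gradient algorithms satisfying a Łojasiewicz inequality, Tadić [7] requires the local noise sums to decay like $t_n^{-r}$, where $r>1$ and $t_n=\sum_{i<n}a_i$. Benaïm [8] requires exponential decay in $t_n$ and a spectral condition. Dereich and Kassing [9], for gradients, and Bravo and Cominetti [10], for nonexpansive maps, use moment and step-size conditions. Under (2) alone, the theorem of [2] is the best general multidimensional result known to the author.

This paper replaces (3) by exact conditions. Section II describes the possible limit sets. Section III characterizes the roots at which the conclusion of [2] holds for all bounded trajectories (Theorem 1) and, for $d\ge2$, finds the weakest local condition (Theorem 2). Neither result needs continuity of $f$ or a Lyapunov function for $J$. Section IV gives first-order criteria for semialgebraic or analytic $f$. One characterizes a Hölder estimate (Theorem 3). The other characterizes convergence when $J$ has a Lyapunov function and a boundary of dimension at most one (Theorem 4). Section V gives applications.

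Several ideas are borrowed. Absorbing the tail of (2) into the state is a classical device. The duality between chains and Lyapunov functions is due to Conley [11], and was developed for cone fields in [12]. Limit sets of SA were related to Conley's chains in [4], [5]. Those chains allow jumps, so every continuum of roots is chain transitive, whereas the chains used here allow none. Smooth Lyapunov functions were linked to measurement errors in [13]. The cones and the nontangency condition below are adapted from the sufficient conditions of Bhat and Bernstein [14] for noise-free differential equations.

## II. The Algorithm and Its Limit Sets

The results cover both (1) and its version with expanding truncations [3], which is the algorithm of [2]. Fix $x^*\in\mathbb R^d$ and positive numbers $M_k\uparrow\infty$. Write $\hat x_{n+1}$ for the right-hand side of (1), put $\sigma_0=0$, and set

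$$(x_{n+1},\sigma_{n+1})=\begin{cases}(\hat x_{n+1},\sigma_n), & \|\hat x_{n+1}\|\le M_{\sigma_n}\\ (x^*,\sigma_n+1), & \text{otherwise.}\end{cases}$$

The choice $M_k\equiv\infty$, which gives (1), is also allowed. Conditions A1) and A2) below are assumed throughout, and A3) only where it is mentioned.

A1) $f$ is locally bounded and $J\neq\emptyset$.

A2) $a_n>0$, $a_n\to0$, and $\sum a_n=\infty$.

A3) There is $v\in C^1(\mathbb R^d)$ such that $v(J)$ is nowhere dense and $\sup_{x\in D}f^\tau(x)v_x(x)<0$ for every compact set $D$ disjoint from the closure $\bar J$.

Here $v_x$ is the gradient of $v$. Open $\delta$-neighborhoods of a point and of a set are denoted by $B(p,\delta)$ and $B(Q,\delta)$. A trajectory is *admissible* if its noise satisfies (2). Its set of limit points is denoted by $J^*$.

*Remark 1:* Two facts about truncations will be used.

First, an admissible trajectory has only finitely many truncations at times when $x_n$ lies in a given bounded set. Indeed, $\hat x_{n+1}$ is bounded at those times, while infinitely many truncations would force $M_{\sigma_n}\to\infty$.

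Second, a bounded solution of (1) agrees for large $n$ with a trajectory starting from any prescribed $x_0$. One uses the first noise values to force enough truncations, and one more value to land on the given solution.

For an admissible trajectory, put $r_n=\sum_{i\ge n}a_i\epsilon_{i+1}$ and $z_n=x_n+r_n$. Then $z_n-x_n\to0$, and at every step without truncation

$$z_{n+1}=z_n+a_nf(x_n). \tag{4}$$

Thus $z_n$ moves along a value of $f$ taken at a nearby point. This suggests the following notion.

*Definition 1:* A $C^1$ function $V$ is *dominant at $p$* if there is a ball $B$ centered at $p$, contained in the domain of $V$, such that

$$f^\tau(x)V_x(z)\le0\qquad\text{for all }x,z\in B. \tag{5}$$

It is *dominant on $Q$* if it is defined on an open set containing $Q$ and is dominant at each point of $Q$.

Let $C(p,\delta)$ be the closed convex cone generated by $f(B(p,\delta))$, and let

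$$C(p)=\bigcap_{\delta>0}C(p,\delta).$$

A *$\delta$-step with center $q$* is a pair $(z,z')$ of points of $B(q,\delta)$ with $z'-z\in C(q,\delta)$. A *$\delta$-chain* is a sequence $z^0,\dots,z^m$, $m\ge1$, whose consecutive pairs are $\delta$-steps. It is a chain *along $Q$* if the centers can be taken in $Q$. If $B(q,\delta)\subset B(p,\rho)$, then a $\delta$-step with center $q$ is a $\rho$-step with center $p$.

For a nonempty compact set $Q$ and an admissible trajectory, define

$$\eta_n=\sup_{m\ge n}\big(d(x_m,Q)+\|r_m\|+a_m\|f(x_m)\|\big).$$

Suppose that no truncation occurs from time $n$ on. Taking as centers the points of $Q$ nearest to the iterates, we obtain from (4) that

$$z_n,\dots,z_m\ \text{ is a $\delta$-chain along $Q$ for all } m>n,\ \delta>\eta_n. \tag{6}$$

If the trajectory is bounded and $J^*\subset Q$, then truncations cease and $\eta_n\to0$.

*Lemma 1:*

a) If $V$ is dominant on a compact set $Q$, then for all small $\delta$, $V(z')\le V(z)$ for every $\delta$-step $(z,z')$ with center in $Q$.

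b) Let $p\in Q\subset\mathbb R^d$ and $\delta>0$. Let $U$ be the set of last points of the $\delta$-chains along $Q$ that start in $B(p,\delta)$. There is a $C^\infty$ function $V:\mathbb R^d\to[0,1]$, with bounded derivatives of each order, which is dominant on $Q$, vanishes at $p$, and equals one wherever $d(z,U)\ge\delta$.

*Proof:* a) By compactness, for small $\delta$ each $B(q,\delta)$, $q\in Q$, lies in a ball on which (5) holds. Then $u^\tau V_x\le0$ on $B(q,\delta)$ for all $u\in C(q,\delta)$. Integrate along the segment $[z,z']$.

b) The set $U$ contains $B(p,\delta)$, because steps may be zero. It is open, because a sufficiently small translate of a chain is a chain with the same centers. Let $\chi$ be the indicator of the complement of $U$. Let $\varphi$ be a smooth probability density supported in $B(0,\delta/2)$, and set $V=\chi*\varphi$. Only dominance needs checking.

Let $q\in Q$ and $x,z\in B(q,\delta/2)$. Take $t>0$ so small that $z+tf(x)\in B(q,\delta/2)$. For $\|u\|<\delta/2$, the pair $(z-u,\ z+tf(x)-u)$ is a $\delta$-step with center $q$. Hence

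$$\chi(z+tf(x)-u)\le\chi(z-u).$$

Integration against $\varphi$ gives $V(z+tf(x))\le V(z)$. Differentiating at $t=0$ gives (5). □

The next lemma, proved in the Appendix, shows that the algorithm can follow any chain using noise with small partial sums.

*Lemma 2:* Let $z^0,\dots,z^m$ be a $\delta$-chain along a compact set $Q$, and let $w\in B(z^0,2\delta)$, $w'\in B(z^m,2\delta)$. There exist $N$ and $K$ with the following property. For every $n\ge N$ there are $n'>n$ and noise values of norm at most $K$ for which (1), started from $x_n=w$, gives $x_{n'}=w'$ and

$$d(x_i,Q)<5\delta,\qquad \Big\|\sum_{l=n}^{i-1}a_l\epsilon_{l+1}\Big\|\le6\delta,\qquad n\le i\le n'.$$

*Proposition 1:*

a) For a bounded admissible trajectory, every function dominant on $J^*$ is constant on $J^*$.

b) Let $Q$ be compact and let $\Gamma\subset Q$ meet $\bar J$. Suppose that every $V\in C^\infty(\mathbb R^d)$ dominant on $Q$ is constant on $\Gamma$. Then, for any $x_0$ and any sequence $b_n\to\infty$, there is a bounded admissible trajectory from $x_0$ with $\Gamma\subset J^*\subset Q$ and $\|\epsilon_n\|\le b_n$ for all large $n$.

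In particular, a compact set meeting $\bar J$ is the limit set of a bounded admissible trajectory if and only if all functions dominant on it are constant on it.

*Proof:* a) By (6) and Lemma 1a), $V(z_n)$ is eventually nonincreasing. Its limit equals $V(p)$ for each $p\in J^*$.

b) For any $p,p'\in\Gamma$ and $\delta>0$, some $\delta$-chain along $Q$ leads from $B(p,\delta)$ to $B(p',\delta)$. Otherwise Lemma 1b) would give a dominant function with $V(p)=0$ and $V(p')=1$.

Fix $\bar x\in\Gamma\cap\bar J$. Put $\delta_k=2^{-k}$ and choose roots $w_k\in B(\bar x,\delta_k)$. Let $\{p_k\}$ run through a countable dense subset of $\Gamma$, taking each value infinitely often. Lemma 2, with $\delta=\delta_k$, provides a passage from $w_k$ to $p_k$ and a passage from $p_k$ to $w_{k+1}$.

In stage $k$, keep the iterate at $w_k$ with zero noise until $n$ exceeds both numbers $N$ and $\inf_{i\ge n}b_i$ exceeds both numbers $K$. Then perform the two passages.

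The partial noise sums within stage $k$ are at most $12\delta_k$ in norm, so (2) holds. During that stage $d(x_i,Q)<5\delta_k$, so the sequence is bounded and $J^*\subset Q$. Each $p_k$ is visited infinitely often, so $\Gamma\subset J^*$. Remark 1 takes care of the initial value and the truncations. □

Part b) of the next proposition is essentially contained in [2, Proposition 1]. A proof is included because A3) is stated here only on compact sets.

*Proposition 2:* Assume A3).

a) Let $\psi\in C^1(\mathbb R)$ be nondecreasing, with $\psi'=0$ outside a compact interval disjoint from the closure of $v(J)$. Then $\psi\circ v$ is dominant on $\mathbb R^d$.

b) Every bounded admissible trajectory satisfies $J^*\subset\bar J$.

*Proof:* a) Near a point of $\bar J$, the function $\psi\circ v$ is constant. For $p\notin\bar J$, conditions A1), A3), and the continuity of $v_x$ give $c>0$ such that

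$$f^\tau(x)v_x(z)\le-c\qquad\text{for all $x,z$ near $p$}. \tag{7}$$

Multiplying by $\psi'(v(z))\ge0$ proves a).

b) Since $v(J)$ is nowhere dense, the functions $\psi$ in a) separate real numbers. By Proposition 1a), $v$ is constant on $J^*$.

Suppose that $p\in J^*\setminus\bar J$. If $J^*$ contains another point $y$, take a smooth $\varphi$ with $\varphi(p)=1$ and compact support disjoint from $\bar J\cup\{y\}$. For small $t>0$, the function $v+t\varphi$ also satisfies A3). It must then be constant on $J^*$, which is false. Hence $x_n\to p$. Now (4), (7), and A2) give $z_n^\tau v_x(p)\to-\infty$, a contradiction. □

## III. Dominant Functions and Convergence

*Definition 2:* A point $\bar x\in\bar J$ is *capturing* if every bounded admissible trajectory with $\bar x\in J^*$ converges to $\bar x$.

Under the hypotheses of [2, Proposition 1], all admissible trajectories of the truncated algorithm are bounded. In that setting, Definition 2 is exactly the conclusion of [2, Theorem 1].

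*Theorem 1:* A point $\bar x\in\bar J$ is capturing if and only if, for every compact set $Q\ni\bar x$ and every $y\in Q\setminus\{\bar x\}$, some function dominant on $Q$ takes different values at $\bar x$ and $y$.

Under A3), it suffices to test the sets $Q\subset\bar J$. If $J$ is also bounded, it suffices to test $Q=\bar J$.

*Proof:* Suppose that a bounded admissible trajectory has limit points $\bar x\ne y$. By Proposition 1a), no function dominant on a compact set containing $J^*$ separates them. Under A3), $J^*\subset\bar J$ by Proposition 2. This proves all the sufficiency statements. If separation fails for some $Q$ and $y$, apply Proposition 1b) with $\Gamma=\{\bar x,y\}$. □

In particular, whether a point is capturing does not depend on the step sizes satisfying A2). We next consider conditions that involve $f$ only near $\bar x$.

*Definition 3:* A point $\bar x$ is *weakly dominantly stable* for $f$ if some $C^1$ function on a ball about $\bar x$ has a strict minimum at $\bar x$ and is dominant at every other point of the ball.

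*Remark 2:* Dominant stability is the special case $V(x)=\|x-\bar x\|^2/2$. Indeed, (3) gives

$$f^\tau(x)V_x(z)\le\big(\|z-x\|-c(\|x-\bar x\|)\big)\|f(x)\|,$$

so $V$ is dominant on a punctured ball. Conversely, suppose this $V$ is dominant on a compact annulus. For some $c>0$, the inequality in (5) then holds whenever $x$ is in the annulus and $\|z-x\|\le c$. When $f(x)\ne0$, the choice $z=x+cf(x)/\|f(x)\|$ gives (3) there.

*Lemma 3:* The point $\bar x$ is weakly dominantly stable if and only if it has the following property.

S) For every $\rho>0$ there is $\delta>0$ such that all $\delta$-chains starting in $B(\bar x,\delta)$ remain in $B(\bar x,\rho)$.

*Proof:* Let $V$ be as in Definition 3, and let $\rho$ be small. Let $\mu$ be the minimum of $V$ on $\{\rho/2\le\|z-\bar x\|\le2\rho\}$. The set

$$W=\{z\in B(\bar x,2\rho):V(z)<\mu\}$$

lies in $B(\bar x,\rho/2)$ and contains some ball $B(\bar x,s)$. Choose $\delta<s/2$ by Lemma 1a) for the annulus $\{s/2\le\|q-\bar x\|\le\rho\}$.

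Consider a $\delta$-step $(z,z')$ with $z\in W$. If its center lies in $B(\bar x,s/2)$, then $z'\in B(\bar x,s)$. Otherwise the center lies in the annulus, and $V(z')\le V(z)$. In both cases $z'\in W$. This proves S).

Conversely, choose $\delta_k\le1/k$ by S) for $\rho=1/k$. Lemma 1b), with $Q=\mathbb R^d$, gives everywhere dominant functions $V_k\ge0$ with $V_k(\bar x)=0$ and $V_k=1$ outside $B(\bar x,2/k)$. For sufficiently small $c_k>0$, the sum $\sum c_kV_k$ is smooth and has a strict minimum at $\bar x$. Near any other point only finitely many terms are nonconstant, so the sum is dominant there. □

*Theorem 2:* Let $\bar x\in J$.

a) If $\bar x$ is weakly dominantly stable for $f$, then every admissible trajectory with $\bar x\in J^*$ converges to $\bar x$. Boundedness need not be assumed.

b) Let $d\ge2$. The point $\bar x$ is capturing for every locally bounded $g$ that agrees with $f$ near $\bar x$ if and only if $\bar x$ is weakly dominantly stable for $f$ or for $-f$.

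*Proof:* a) Given $\rho$, choose $\delta\le\rho$ by S). By Remark 1 and (4), for all large $n$ with $z_n\in B(\bar x,\rho)$, the pair $(z_n,z_{n+1})$ is a $\delta$-step with center $x_n$. There are arbitrarily large $n$ with $z_n\in B(\bar x,\delta)$. From such a time on, S) and induction keep the sequence in $B(\bar x,\rho)$. Thus $z_n\to\bar x$, and so $x_n\to\bar x$.

b) Weak dominant stability is a local property. If it holds for $f$, apply a) to $g$. Suppose it holds for $-f$, and consider a bounded admissible trajectory of $g$ with $\bar x\in J^*$. Choose $\delta$ by S) for $-g$ and a given $\rho$. For each large $n$, take $m>n$ with $z_m\in B(\bar x,\delta)$. By (6), the reversed sequence $z_m,\dots,z_n$ is a $\delta$-chain for $-g$. Hence $z_n\in B(\bar x,\rho)$, and convergence follows.

Now suppose that S) fails for both $f$ and $-f$. There is then a ball $D=B(\bar x,\rho)$ such that, for every $\delta$, each of $f$ and $-f$ has a $\delta$-chain from $B(\bar x,\delta)$ to the complement of $D$.

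Let $\varphi$ be smooth, equal to one near $\bar x$, positive in $D$, and zero elsewhere. Let $u(\cdot)$ be a smooth periodic curve through all the coordinate vectors and their negatives. Set $g=\varphi f+h$, where $h=0$ on $\bar D$ and

$$h(x)=e^{-1/s}u(1/s)\quad\text{for } s=\|x-\bar x\|-\rho>0.$$

The cones $C(q,\delta)$ of $g$ and $f$ agree when $B(q,\delta)\subset D$. The cones of $g$ equal $\mathbb R^d$ when $q\in\partial D$. If a $\delta$-step of $f$ has an end in $D$, its ball either lies in $D$ or meets $\partial D$. In both cases it is a $2\delta$-step of $g$ with center in $\bar D$.

Let $V$ be smooth and dominant for $g$ on $\bar D$. Its gradient vanishes on the connected sphere $\partial D$, so $V$ has a constant value $V_0$ there. Stop the above chains at their first point outside $D$, and reverse those of $-f$. Lemma 1a) and the limit $\delta\to0$ give $V_0\le V(\bar x)\le V_0$.

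By Proposition 1b), some bounded admissible trajectory of $g$ has $J^*\supset\partial D\cup\{\bar x\}$. Thus $\bar x$ is not capturing for $g$. □

By Remark 2, part a) contains [2, Theorem 1] and removes its Lyapunov assumption. The function $g$ constructed in part b) is of class $C^k$, $0\le k\le\infty$, whenever $f$ is.

## IV. Nontangency and Sliding

The criteria of this section do not require finding a function $V$.

Let $\operatorname{Tan}(Z,p)$ be the tangent cone of $Z$ at $p$. It consists of the limits of $\lambda_k(q_k-p)$, where $\lambda_k\ge0$, $q_k\in Z$, and $q_k\to p$. For a compact set $Q$, define

$$Q_0=Q,\qquad Q_{i+1}=\overline{\{p\in Q_i:\ C(p)\cap\operatorname{Tan}(Q_i,p)\ne\{0\}\}}. \tag{8}$$

*Definition 4:* The function $f$ is *nontangent* to $Q$ if $Q_l=\emptyset$ for some $l$. A *sliding path* is a nonconstant continuous map $\gamma:[0,1]\to\mathbb R^d$ which, outside finitely many parameter values, is $C^1$ and satisfies $\dot\gamma\in C(\gamma)$. It is *closed* if $\gamma(0)=\gamma(1)$.

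A set or function is called *tame* if it is globally subanalytic. For $f$, this is required only of its restrictions to balls, so semialgebraic and real analytic $f$ are tame. We use the following standard facts [15].

T1) Sets and functions defined from tame ones by first-order formulas are tame. A tame family of nonempty sets has a tame selection.

T2) A tame set has a finite partition into connected tame $C^1$ manifolds. The partition can be made compatible with finitely many tame subsets, and such that finitely many tame maps are $C^1$ on each piece of their domains. For nonempty tame $Z$, $\dim(\bar Z\setminus Z)<\dim Z$.

T3) A positive tame function of $\rho\in(0,1)$ exceeds $\rho^N$ for some $N\ge1$ and all small $\rho$.

*Theorem 3:* Let $Q\subset\bar J$ be nonempty and compact. If $f$ is nontangent to $Q$, then every admissible trajectory with $d(x_n,Q)\to0$ converges.

If $f$ and $Q$ are tame, the following statements are equivalent.

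a) $Q$ contains no sliding path.

b) $Q_{d+1}=\emptyset$.

c) There are $c,\theta>0$ such that

$$\sup_{m\ge n}\|x_m-x_n\|\le c\,\eta_n^\theta$$

for every admissible trajectory and every $n$ such that $\eta_n\le1$ and no truncation occurs from time $n$ on.

If, in addition, A3) holds and $Q$ is the set of minimizers of $v$ over a neighborhood of $Q$, they are also equivalent to the following.

d) Every point of $Q$ is weakly dominantly stable.

*Proof:*

1\) *Nontangency makes chains short.* Assume $Q_l=\emptyset$. Let $\omega_i(\delta)$ be the supremum of the diameters of the $\delta$-chains along $Q_i$, with $\omega_l=0$. The distance to the empty set is taken to be infinite.

Let $p\in Q_i\setminus Q_{i+1}$. For all small $R$, no $q\in Q_i$ with $R\le\|q-p\|\le2R$ satisfies $q-p\in C(p,2R)$. Otherwise the normalized differences would accumulate at a unit vector in $C(p)\cap\operatorname{Tan}(Q_i,p)$. By compactness, for each such $R$ there is $\kappa\in(0,R/2]$ with

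$$d\big(q-p,C(p,2R)\big)\ge3\kappa\quad\text{for all } q\in Q_i,\ R\le\|q-p\|\le2R. \tag{9}$$

Let $P_i(\rho,\delta)$ be the following statement: for every $p'\in Q_i$ with $d(p',Q_{i+1})\ge\rho$, there are $p\in Q_i$, $R\le\rho$, and $\kappa\in[\delta,R/2]$ satisfying (9) and $\|p'-p\|<\kappa$. The points $p'$ in question form a compact set. Covering it by finitely many balls $B(p,\kappa)$ shows that, for each $\rho>0$, $P_i(\rho,\delta)$ holds for all small $\delta$.

We claim that $P_i(\rho,\delta)$ and $\delta\le\rho$ imply

$$\omega_i(\delta)\le\omega_{i+1}(2\rho)+4\rho. \tag{10}$$

Consider a $\delta$-chain $z^0,\dots,z^m$ with centers $q_0,\dots,q_{m-1}\in Q_i$. Let $k$ be the first index with $d(q_k,Q_{i+1})\ge\rho$, and put $k=m$ if there is none. If $k\ge1$, then $z^0,\dots,z^k$ is a $2\rho$-chain along $Q_{i+1}$.

If $k<m$, choose $p,R,\kappa$ for $p'=q_k$. Suppose that there is a first index $j>k$ with $\|q_j-p\|\ge R$. Since $\|q_j-q_{j-1}\|<2\delta\le R$, we have $\|q_j-p\|\le2R$. The balls of steps $k,\dots,j-1$ lie in $B(p,2R)$, so $z^j-z^k\in C(p,2R)$. However,

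$$\|(q_j-p)-(z^j-z^k)\|<2\delta+\kappa\le3\kappa,$$

which contradicts (9). Hence $z^k,\dots,z^m\in B(p,2R)$, and (10) follows.

Downward induction in (10) gives $\omega_0(\delta)\to0$ as $\delta\to0$. By (6), once truncations have ceased,

$$\sup_{m\ge n}\|x_m-x_n\|\le\omega_0(\delta)+2\eta_n\qquad\text{for all }\delta>\eta_n. \tag{11}$$

This proves the first assertion. From now on, $f$ and $Q$ are tame.

2\) *b) implies c).* By Carathéodory's theorem, $C(p,\delta)$ is the closure of the set of nonnegative combinations of $d$ values of $f$ on $B(p,\delta)$. By T1), the sets $Q_i$ are therefore tame, and so is the positive function

$$\rho\mapsto\sup\{\delta\in(0,\rho]:P_i(\rho,\delta)\text{ holds}\},\qquad 0<\rho<1.$$

The statement $P_i$ remains true when $\delta$ decreases. By T3), $P_i(\rho,\rho^N)$ holds for some $N\ge1$ and all small $\rho$. Using $\rho=\delta^{1/N}$ in (10), we obtain by induction $\omega_0(\delta)\le c\delta^\theta$ for small $\delta$, with $0<\theta\le1$. Since $\omega_0(\delta)\le\operatorname{diam}Q+2\delta$, the bound extends to $\delta\le2$ with a larger $c$. Now let $\delta\downarrow\eta_n$ in (11).

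3\) *a) implies b).* Let $Q_i\ne\emptyset$, and let $E$ be the set whose closure is taken in (8). If $\dim Q_i=0$, then $E=\emptyset$. Suppose that $\dim E=\dim Q_i\ge1$. By T1), choose a tame unit vector field $u(p)\in C(p)\cap\operatorname{Tan}(Q_i,p)$ on $E$.

By T2), $E$ contains a nonempty relatively open subset of $Q_i$ which is a $C^1$ manifold and on which $u$ is continuous. Peano's existence theorem, applied in a chart, gives a sliding path. Thus a) forces $\dim Q_{i+1}<\dim Q_i$, and so $Q_{d+1}=\emptyset$.

4\) *Each of c) and d) implies a).* Suppose that $Q$ contains a sliding path. Take a $C^1$ piece $\gamma$ of it with different ends $p,p'$. Given $\delta$, choose a partition such that $\gamma([t_j,t_{j+1}])\subset B(\gamma(t_j),\delta)$. On this interval $\dot\gamma\in C(\gamma(t_j),\delta)$. By integration, the points $\gamma(t_j)$ form a $\delta$-chain along $Q$ from $p$ to $p'$. Hence S) fails at $p$, and d) is false.

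Choose roots $w\in B(p,\delta)$ and $w'\in B(p',\delta)$. By Lemma 2 and Remark 1, there is a trajectory that rests at $w$ until a large time $n$, passes to $w'$ without truncation, and then rests there. It satisfies $\eta_n\le18\delta$, while $\|w'-w\|\ge\|p'-p\|-2\delta$. Letting $\delta\to0$ shows that c) is false.

5\) *b) implies d).* Let $v_0$ be the value of $v$ on $Q$. For small $\rho$, the minimum $\mu$ of $v$ on $\{\rho/2\le d(z,Q)\le\rho\}$ exceeds $v_0$. Choose $\psi$ as in Proposition 2a), with $\psi=0$ near $v_0$ and $\psi(\mu)=1$.

For small $\delta<\rho/4$, the function $\psi\circ v$ vanishes on $B(Q,\delta)$ and does not increase along $\delta$-steps centered in $B(Q,\rho)$. By induction, a $\delta$-chain starting in $B(Q,\delta)$ satisfies $\psi(v(z^j))\le0$ and $d(z^j,Q)<\rho/2$ for all $j$. It is therefore a $\rho$-chain along $Q$, and its diameter is at most $\omega_0(\rho)$. Since $\omega_0(\rho)\to0$, S) holds at each point of $Q$. □

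Sliding in only one direction destroys the estimate c), but need not prevent convergence. When the boundary of $J$ has dimension at most one, the exact obstruction is a closed path.

*Theorem 4:* Assume A3), let $f$ be tame, and suppose that $\dim\partial J\le1$. (The last condition is automatic for $d\le2$.) A point $\bar x\in\bar J$ is capturing if and only if no closed sliding path in $\bar J$ passes through it.

*Proof:* Let $\gamma$ be such a path. A function dominant on its image is nonincreasing along $\gamma$, and hence constant on it. By Proposition 1, the image is a limit set, so $\bar x$ is not capturing.

Conversely, let a bounded admissible trajectory have limit points $\bar x\ne y$. Interior points of $J$ are weakly dominantly stable. By Theorem 2a) and Proposition 2, $J^*$ therefore lies in the intersection $Q$ of $\partial J$ with a closed ball.

By T1) and T2), $Q$ is a finite graph whose open edges are $C^1$ arcs with distinct ends. After subdivision, $\bar x$ and $y$ are vertices, and each of the two unit tangent fields of an edge belongs to $C(\cdot)$ either everywhere or nowhere on that edge. Call the corresponding direction *allowed* or *forbidden*.

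For each forbidden direction, choose a closed subarc $A$ of the open edge, running in that direction from $p$ to $p'$, and a number $R>0$ with

$$A\subset B(p,R),\qquad p'-p\notin C(p,R). \tag{12}$$

This is possible because the unit tangent at $p$ lies outside the closed cone $C(p,R)$ for small $R$.

Let $q_n$ be a point of $Q$ nearest to $x_n$. Then $\|q_{n+1}-q_n\|\to0$. Hence there is a continuous path $\pi:[N,\infty)\to Q$ with $\pi(n)=q_n$ and $\operatorname{diam}\pi([n,n+1])\to0$.

After some time, $\pi$ never traverses any of the subarcs $A$ from $p$ to $p'$. Indeed, suppose that $\pi(s)=p$, $\pi(s')=p'$, and $\pi([s,s'])\subset A$ for arbitrarily large $s<s'$. Put $n=\lceil s\rceil$ and $m=\lfloor s'\rfloor$. For large $s$, the iterates $x_n,\dots,x_m$ lie in $B(p,R)$, so $z_m-z_n\in C(p,R)$. These differences tend to $p'-p$, contrary to (12).

Take a later portion of $\pi$ that runs from near $\bar x$ to near $y$ and back. Add short paths avoiding all the subarcs $A$, so that it starts at $\bar x$, visits $y$, and ends at $\bar x$. Whenever this path goes from one vertex to the next different vertex, it crosses an edge, and so traverses every subarc of that edge in the same direction. Each of these finitely many crossings is therefore in an allowed direction. The crossed edges form a closed sliding path through $\bar x$. □

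*Remark 3:* The dimension bound cannot be raised to two. On $\mathbb C^2=\mathbb R^4$, let

$$v(u,w)=(|u|^2-1)^2+(|w|^2-1)^2,\qquad X=(iu,i\sqrt2\,w),\qquad f=\|v_x\|^2(X-v_x).$$

Then $f^\tau v_x=-\|v_x\|^4$, A3) holds, and $\dim J=2$. On the component $\{|u|=|w|=1\}$ of $J$, the cone $C(p)$ is the ray through $X(p)$. Hence this torus contains no closed sliding path. Dominant functions are nonincreasing along the dense recurrent orbits of $X$, and so are constant on the torus. By Proposition 1, the torus is a limit set.

## V. Convergence and Nonconvergence

The first three examples give convergence under (2) alone. The last two show how it can fail.

*Example 1 (penalty functions):* Let $g_1,\dots,g_k\in C^1(\mathbb R^d)$, and let $Q=\{x:g_i(x)\le0\text{ for all }i\}$ be nonempty and compact, not necessarily convex. Assume the Mangasarian–Fromovitz condition: for each $p\in Q$ there is a vector $e$ with $e^\tau\nabla g_i(p)>1$ whenever $g_i(p)=0$. Put

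$$f=-\sum_i\max(g_i,0)\nabla g_i.$$

Then every admissible trajectory with $d(x_n,Q)\to0$ converges.

To prove this, we show by induction that at least $j$ constraints are active at each point of $Q_j$. Let exactly $j$ be active at $p\in Q_j$. The same constraints vanish on $Q_j$ near $p$, so any $u\in\operatorname{Tan}(Q_j,p)$ is orthogonal to their gradients at $p$. For every $t>0$, it follows that $(u+te)^\tau f\le0$ near $p$. Thus $u^\tau u'\le0$ for all $u'\in C(p)$, and $u\in C(p)$ forces $u=0$. The points with at least $j+1$ active constraints form a closed set, which completes the induction. Hence $Q_{k+1}=\emptyset$, and Theorem 3 applies.

The single constraint $\|x\|^2\le1$ gives [2, Example 1], up to a constant factor. For a cube with its usual affine constraints and $d\ge2$, condition (3) fails at every boundary point $\bar x$. Indeed, take $y\ne\bar x$ nearby in the relative interior of a facet containing $\bar x$, with outer unit normal $\nu$. At $x=y+t\nu$ we have $f^\tau(x)(x-\bar x)=-t\|f(x)\|$, and $t>0$ can be arbitrarily small.

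*Example 2 (piecewise quadratic losses):* Let $f=-\nabla L$ with $L\in C^1(\mathbb R^d)$, not necessarily convex. Suppose that $\mathbb R^d$ is covered by finitely many closed polyhedra with nonempty interiors, on each of which $L$ is a polynomial of degree at most two. Huber regression and the squared hinge loss with linear predictors are of this form. Then every bounded admissible trajectory converges.

The intersection of $J$ with each polyhedron is convex, and $L$ is constant on it. Hence A3) holds with $v=L$. Suppose that $J$ contains a sliding path $\gamma$. On an open interval where $\dot\gamma\ne0$, choose $t$ minimizing the number of polyhedra that contain $\gamma(t)$. These polyhedra contain $\gamma(s)$ for $s$ near $t$, and they cover a neighborhood of $\gamma(t)$.

On each of them, $\nabla L(x)=H(x-\gamma(t))$ with $H$ symmetric and $H\dot\gamma(t)=0$. Thus $\dot\gamma(t)$ is orthogonal to $C(\gamma(t))$, a contradiction. Now apply Proposition 2 and Theorem 3, with $Q$ the intersection of $J$ and a large closed ball.

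*Example 3 (undiscounted Bellman equation):* Let

$$f_i(x)=\max_u\,(c_{iu}+\pi_{iu}^\tau x)-x^{(i)},\qquad i=1,\dots,d,$$

where $x^{(i)}$ is the $i$th coordinate, $u$ ranges over a finite set, the $\pi_{iu}$ are probability vectors, and $J\ne\emptyset$. Then every bounded admissible trajectory converges.

The map $x+f(x)$ is nonexpansive in the maximum norm. By [16], the distance to $J$ in that norm decreases to zero along each solution of $\dot x=f(x)$. By Dini's theorem, it does so uniformly over initial values in $J^*$. The flow maps $J^*$ onto itself [4], so $J^*\subset J$.

Let $p\ne q$ be roots, labeled so that $h=q-p$ has a negative coordinate. We use a classical minimum argument; see [17]. Let $P$ be the stochastic matrix formed by maximizing actions at $p$. Then

$$f(x)\ge(P-I)(x-p)\quad\text{coordinatewise, for all }x.$$

In particular $Ph\le h$. The indices at which $h$ is smallest therefore form a closed set of states for $P$, which supports an invariant probability vector $\mu$. We have $\mu^\tau f\ge0$ everywhere and $\mu^\tau h<0$. Thus $V(x)=-\mu^\tau x$ is dominant and separates $p$ from $q$. Proposition 1a) gives convergence.

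For martingale difference noise of bounded variance and $a_n=n^{-\alpha}$, this covers all $\alpha\in(1/2,1]$ on the event that the trajectory is bounded. The general result [10, Theorem 2.5] covers $\alpha>2/3$, without assuming boundedness.

*Example 4:* In the plane, let $f(\xi,\zeta)=(\zeta^k,-\zeta)^\tau$, where $k\ge1$ is an integer. Then $J$ is the $\xi$-axis, A3) holds with $v=\zeta^2$, and every solution of $\dot x=f(x)$ converges exponentially.

At a root, $C(p)$ is a line transversal to $J$ for $k=1$, the right half-plane for even $k$, and the whole plane for odd $k\ge3$. By Theorem 4, all bounded admissible trajectories converge if and only if $k=1$ or $k$ is even. For even $k$, sliding along $J$ shows that no root is weakly dominantly stable for $f$ or $-f$. Theorem 1 therefore goes beyond every local condition.

*Example 5 (analytic losses):* Let $f=-\nabla L$, where $L$ is real analytic on $\mathbb R^d$ and tends to infinity at infinity. Then every nonempty compact connected set of local minimizers is the limit set of a bounded admissible trajectory. Moreover, a local minimizer is capturing if and only if it is isolated in $J$.

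Let (5) hold on a ball $B$ about a local minimizer $p$, and suppose that $u=V_x(z)\ne0$ for some $z\in B$. Then $u^\tau\nabla L\ge0$ on $B$, so $L(p-tu)=L(p)$ for small $t>0$. By analyticity, $L$ is constant on a whole line, which is impossible. Hence $V$ is constant on $B$, and Proposition 1 gives the first assertion.

If $p$ is not isolated in $J$, the curve selection lemma [15] gives a nonconstant $C^1$ arc in $J$ starting at $p$. The function $L$ is constant on this arc, so a short initial piece consists of local minimizers and is a limit set. If $p$ is isolated in $J$, then $V=L$ satisfies Definition 3.

Thus the noise condition of [7] cannot be replaced by (2) for any such $L$ that has a nonisolated local minimizer.

## VI. Concluding Remarks

Under the noise condition of [2], dominant functions determine exactly which roots are capturing. For tame regression functions, the cones $C(p)$ give finite criteria for a Hölder estimate and, under the hypotheses of Theorem 4, for convergence itself.

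The necessity statements concern the whole class (2). The noise in Proposition 1 may grow arbitrarily slowly, but is not claimed to be bounded. Almost sure convergence may still hold for a particular random noise when the criteria fail. An exact criterion for bounded noise satisfying (2), and the best exponent $\theta$ in Theorem 3, are not determined here.

## Appendix

### A. Proof of Lemma 2

Let $q_0,\dots,q_{m-1}\in Q$ be the centers of the chain, and let $F$ bound $\|f\|$ on $B(Q,5\delta)$.

1\) For each $j$, choose points $u_{jl}\in B(q_j,\delta)$ and numbers $t_{jl}\ge0$, $l=1,\dots,k_j$, with $k_j\ge1$ and

$$\Big\|\sum_l t_{jl}f(u_{jl})-(z^{j+1}-z^j)\Big\|<\frac{\delta}{2m}.$$

Choose a positive integer $M$ with $F\sum_l t_{jl}/M<\delta/2$ for every $j$. Form a list of pairs $(u,t)$ as follows. For $j=0,\dots,m-1$ in turn, repeat $M$ times the block

$$(u_{j1},t_{j1}/M),\dots,(u_{jk_j},t_{jk_j}/M).$$

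Let a point $Z$ start at $z^0$ and, for each pair $(u,t)$ in the list, move with velocity $f(u)$ for time $t$.

While the pairs belonging to $j$ are used, $Z$ stays within $\delta$ of the segment $[z^j,z^{j+1}]$. Indeed, the accumulated approximation error is less than $\delta/2$, and so is the displacement within one block. Hence $Z\in B(q_j,2\delta)$ and $\|Z-u\|<3\delta$ during each such move. The final position of $Z$ is within $\delta/2$ of $z^m$.

2\) Insert a pause of length $h>0$ before the first move, between consecutive moves, and after the last move. Let $k$ be the number of pauses, which does not depend on $h$, and let $T$ be the total time. The point $Z(s)$ rests during the pauses and after time $T$.

Define $X(s)=u$ during the move associated with $(u,t)$. Put $X(0)=w$ and $X(s)=w'$ for $s\ge T$, and interpolate linearly during the pauses. Then $X$ is Lipschitz. By the convexity of balls,

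$$\|X(s)-Z(s)\|<3\delta,\qquad d(X(s),Q)<5\delta,\qquad s\ge0.$$

Fix $h$, and then $N$, so that

$$2Fk\Big(h+2\sup_{l\ge N}a_l\Big)\le\delta. \tag{13}$$

3\) Given $n\ge N$, put $s_i=\sum_{l=n}^{i-1}a_l$, and let $n'$ be the first index with $s_{n'}\ge T$. Define

$$x_i=X(s_i),\qquad \epsilon_{i+1}=\frac{x_{i+1}-x_i}{a_i}-f(x_i).$$

Then (1) holds, $x_n=w$, $x_{n'}=w'$, and $\|\epsilon_{i+1}\|\le K\triangleq\operatorname{Lip}(X)+F$.

Let $n\le l<n'$. If $[s_l,s_{l+1}]$ meets no pause, then $a_lf(x_l)=Z(s_{l+1})-Z(s_l)$. Otherwise the two sides differ by at most $2Fa_l$. The intervals that meet a pause have total length at most $k(h+2\sup_{l\ge N}a_l)$. By (13), for $n\le i\le n'$,

$$\Big\|\sum_{l=n}^{i-1}a_l\epsilon_{l+1}\Big\|=\Big\|x_i-w-\sum_{l=n}^{i-1}a_lf(x_l)\Big\|\le\|X(s_i)-Z(s_i)\|+\|w-z^0\|+\delta\le6\delta.$$

This proves the lemma. □
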